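# A Theory of Competition Among LLM Firms

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao and Merrill (2026) study a monopolist that trains a large language model (LLM) for consumers who each require a minimum quality, and they leave competition open. We let any number of firms train models and then set prices, with each consumer buying the cheapest adequate model. The pricing stage is Bertrand competition with nested reach, previously solved for three firms and for special configurations of more. We solve it in general: for any number of distinct qualities the equilibrium is unique, and an explicit recursion gives it. We then derive scaling laws for the industry, assuming equal serving costs across models. No firm ever trains a better model than a monopolist would. Under free entry, in every symmetric or pure equilibrium, each multiplicative range of training compute of a certain fixed width contains $\Theta(1)$ firms in expectation. The expected price of each capability equals its marginal training cost, up to a logarithmic factor. In every free-entry equilibrium, expected industry revenue is within a constant factor of the cost of one frontier training run. This gives a sharp threshold for commoditization: as compute gets cheaper, the industry's share of the value it creates vanishes if and only if the demand exponent $\gamma$ is nonnegative. If training data are bounded, industry revenue tends to zero for every $\gamma$.

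## 1 Introduction

Investment in LLMs rests on the expectation that better models will earn back their training costs. Hao and Merrill (2026) examine this expectation by combining scaling laws with a model of demand in which every consumer has a *reservation quality*. Their firm is a monopolist. Actual firms face rivals, and a consumer whose task a small model can do has no reason to pay for a large one. Whether training pays therefore depends on how many firms enter, which qualities they choose, and how far they drive prices down.

Reservation qualities give this competition a particular structure. A model can serve every consumer that a worse model can serve, so the firms' sets of potential customers are nested. Each firm is torn between charging a high price to the consumers that its smaller rivals cannot serve and undercutting those rivals, and equilibrium prices are random. Armstrong and Vickers (2022) solve this pricing game for three firms, and construct equilibria for more firms under a monotonicity condition on the gaps between them. That is not enough to analyze training, because firms choose their own gaps and can deviate to any configuration.

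Our first contribution is a complete solution of the pricing game (Section 3). A new best model multiplies the demand of all its rivals by the same factor, so it changes their competition only by relabeling prices. This lets us construct the equilibrium one firm at a time and prove that it is unique. We also show that the revenue of each firm is determined, within a factor of 4, by the firms above it and the position of the next firm below.

Section 4 uses these results to characterize the industry in the compute-bound regime. Let $q^*$ be the quality a monopolist would choose, and let training cost grow as $q^\kappa$. In symmetric and pure equilibria, free entry produces a geometric ladder of models below $q^*$, so the number of firms is logarithmic in hardware efficiency. A consumer who needs quality $q$ pays about $(q/q^*)^{\kappa+\gamma}$ times the monopoly price. Revenue stays concentrated in a bounded number of firms, but when $\gamma\ge0$ these firms keep a vanishing share of the value they create.

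Section 5 treats the data-bound regime, where hardware progress drives industry revenue to zero. Section 6 translates the results into observable trends, and Section 7 discusses their assumptions.

## 2 Setup: LLM Firms and Competition

### 2.1 Consumer Behavior

Following Hao and Merrill, reservation qualities have density $q^{-1-\gamma}$ on $[1,\infty)$. A model of quality $q$ is adequate for a mass
$$x=f(q)=\int_1^q t^{-1-\gamma}\,dt$$
of consumers. We call $x$ its *reach*. We label a consumer with reservation quality $q$ by $y=f(q)$. Labels are then uniformly distributed, and a model of reach $x$ is adequate for $y$ when $x>y$.

Each consumer needs one fixed bundle of tokens, or can do the task without an LLM at cost $1$. Firms charge prices in $[0,1]$. Consumers buy the cheapest adequate model and break ties uniformly. We write $p(y)$ for what consumer $y$ pays, with $p(y)=1$ if no model is adequate. All models have the same serving cost, normalized to zero. This choice rule takes the place of Hao and Merrill's aggregate inverse demand curve, which is defined for a single model.

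**Related Approaches.** Random pricing with captive consumers goes back to Varian (1980) and, for asymmetric duopoly, Narasimhan (1988). Ireland (1993) and McAfee (1994) let firms choose their reach before pricing, with independent rather than nested reach. The closest work is Armstrong and Vickers (2022), whose framework and terminology we use. To our knowledge, the general nested case was open. Babaioff et al. (2013) and Hajiaghayi and Shin (2026) study the different case in which each consumer can use at most two firms.

For LLMs, Mahmood (2024) studies price competition across tasks, and Qiu et al. (2026) study how competitors divide compute between training and inference. Huang et al. (2026) combine scaling laws with logit demand and prove that a training and pricing equilibrium exists for a given set of developers. The ideas that firms separate their qualities to soften price competition, and that spending on quality keeps industries concentrated, are due to Shaked and Sutton (1982, 1983) and Sutton (1991).

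### 2.2 LLM Scaling

Training $n$ parameters on $d$ tokens costs $6nd/E$, where $E$ is hardware efficiency. Under the Leontief law $q=\min\{an^\alpha,bd^\beta\}$, the cheapest model of quality $q$ costs
$$\frac{q^\kappa}{A},\qquad \kappa=\frac1\alpha+\frac1\beta,\qquad A=\frac{E\,a^{1/\alpha}b^{1/\beta}}{6}.$$
The Chinchilla law $1/q=1/(an^\alpha)+1/(bd^\beta)$ of Hoffmann et al. (2022) gives the same formula with a different constant in $A$. Indeed, setting its two terms to $\lambda/q$ and $(1-\lambda)/q$ multiplies the cost by $\lambda^{-1/\alpha}(1-\lambda)^{-1/\beta}$, and the best $\lambda$ does not depend on $q$. Our compute-bound results cover both laws.

We write $c(x)=q^\kappa/A$ for the cost of reach $x=f(q)$. We assume only that $\gamma>-\kappa$, which allows demand that is superlinear in quality.

### 2.3 Profit Maximization Problem

There are $N$ identical firms. First, each firm either stays out or trains one model of quality $q\ge1$. Then the entrants observe all qualities and set prices. Moves within a stage are simultaneous and may be randomized independently. Profit is revenue minus training cost, and *equilibrium* means subgame-perfect equilibrium.

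A monopolist charges $1$ and maximizes the strictly concave function $x-c(x)$. Its quality $q^*$, reach $x^*=f(q^*)$ and training expenditure $C^*=c(x^*)$ satisfy
$$q^*=\left(\frac A\kappa\right)^{1/(\kappa+\gamma)},\qquad C^*=\frac{(q^*)^{-\gamma}}{\kappa},\qquad c'(f(q))=\left(\frac q{q^*}\right)^{\kappa+\gamma}.\tag{1}$$
We assume $q^*\ge1$. For $y=f(q)$ and $x=f(Tq)$, direct substitution gives
$$c(x)=T^\kappa c(y),\qquad c'(x)=T^{\kappa+\gamma}c'(y),\qquad (x-y)\,c'(y)=\kappa f(T)\,c(y).\tag{2}$$
All constants, including those in $O$, $\Omega$ and $\Theta$, depend only on $\kappa$ and $\gamma$.

## 3 Pricing Behavior of Competing Firms

This section does not depend on the scaling law or on $\gamma$. Suppose $J$ firms have entered with reaches $x_1\ge\dots\ge x_J$. Put $x_{J+1}=0$, and call $m_k=x_k-x_{k+1}$ the *gap* of firm $k$. A mass $m_k$ of consumers can use exactly the models $1,\dots,k$. Let $\pi_k$ be the expected revenue of firm $k$.

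**Theorem 1.** *If all gaps are positive, the pricing game has a unique Nash equilibrium. Its revenues are $\pi_k=m_1w_k/w_1$, where $\mathcal V_{J+1}=\{(1,0)\}$ and, for $k=J,\dots,1$,*
$$w_k=\max_{(p,r)\in\mathcal V_{k+1}}(m_kp+r),\qquad \phi_k(p,r)=\left(\frac{w_k\,p}{m_kp+r},\ m_kp+r\right),$$
$$\mathcal V_k=\{(w_k/m_k,\,0)\}\cup\phi_k(\mathcal V_{k+1}).$$
*The lowest price in the support of any firm is $m_1/w_1$.*

The proof, in Appendix A, also constructs the price distributions. Theorem 1 gives all revenues in $O(J^2)$ arithmetic operations. For example, gaps $(1,2,2,2)$ give $w=(8,6,4,2)$ and revenues $(1,\frac34,\frac12,\frac14)$. The leader always earns exactly $m_1$, the value of the tasks that only it can do.

The next lemma, also proved in Appendix A, covers ties.

**Lemma 1.** *If $m_k$ is the first zero gap, then in every pricing equilibrium firms $k,\dots,J$ earn zero, and the other firms play the equilibrium for gaps $m_1,\dots,m_{k-1}$. Consumers below $x_k$ pay zero. Revenues are continuous functions of the reaches.*

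To analyze training, we summarize a configuration $X$ of reaches by one function. Delete all consumers below $y$ and all firms with reach at most $y$. The *price floor* $L_X(y)$ is the lowest equilibrium price in the remaining market. It is $0$ if two remaining firms tie, and we set it to $1$ if no firm remains. It depends only on the firms above $y$.

We also define the *yield* of firm $k$ as $\theta_k=\pi_k/m_k$, with $\theta_k=0$ if $m_k=0$. The following lemma is proved in Appendix B.

**Lemma 2.** *Every configuration has the following properties.*

* *(a) $L_X(y)$ is nondecreasing in $y$, and does not increase when a firm is added.*
* *(b) If $m_k>0$, then $L_X(x_{k+1})\le\theta_k\le\min\{L_X(x_k),\,4L_X(x_{k+1})\}$.*
* *(c) If $m_1,\dots,m_k>0$ and $j<k$, then*
$$\theta_k\ge\frac{m_{k-1}}{m_{k-1}+m_k}\,\theta_{k-1}\qquad\text{and}\qquad\pi_k\le2^{1-(k-j)/2}\,\theta_j\,(x_j-x_k).$$
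* *(d) $\Pr[p(y)>p]\le L_X(y)/p$ for $p>0$. Also, $\mathbb E\,p(y)\ge\theta_k$ whenever $x_k\le y$.*

By (a) and (b), the firms with reach at most $x$ together earn at most
$$4\int_0^xL_X(y)\,dy.\tag{3}$$
Conversely, a high price floor makes entry profitable, however many incumbents there are and wherever they are placed.

**Lemma 3.** *A firm that joins $X$ with a reach drawn uniformly from $(y,y+\ell)$ earns expected revenue at least $\ell L_X(y)/54$.*

*Proof.* Write $L=L_X$. We may assume $L(y)>0$, so there are no ties above $y$. Cut $(y,y+\ell)$ at the incumbents' reaches, and let $(s,t)$ be one of the pieces.

Suppose the entrant chooses $z\in(s,t)$ and has rank $k\ge2$ in the new configuration. By Lemma 2(b) and (c), it earns at least $L(z)\,m_{k-1}m_k/(m_{k-1}+m_k)$. Since $m_{k-1}\ge t-z$ and $m_k\ge z-s$, this is at least
$$L(s)\,\frac{(t-z)(z-s)}{t-s}.$$
The same bound holds if the entrant leads, because it then earns at least $z-s$. The integral of this bound over the piece is $L(s)(t-s)^2/6$.

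For every piece but the last, $t$ is an incumbent's reach. In the market without the entrant and without consumers below $y$, that incumbent earns at least $(t-y)L(y)$, since it could undercut everyone. By Lemma 2(b), it earns at most $4(t-s)L(s)$. The piece therefore contributes at least $L(y)(t-s)(t-y)/24$.

If the last piece starts at $y+h$, the sum over all pieces is at least
$$L(y)\left(\frac{h^2}{48}+\frac{(\ell-h)^2}{6}\right)\ge\frac{L(y)\,\ell^2}{54}.$$
Dividing by $\ell$ gives the result. ∎

## 4 Market Structure Based on Hardware and Algorithmic Efficiency

By Theorem 1 and Lemma 1, the training stage has uniquely determined, continuous payoffs. Any reach outside the compact set $\{x:c(x)\le x\}$ loses money. A symmetric game with a compact Hausdorff action space and continuous payoffs has a symmetric mixed equilibrium (Becker and Damianov, 2006). A symmetric equilibrium therefore exists for every $N$ and $A$.

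Let $\Lambda(I)$ be the expected number of firms that train a model with quality in the set $I$.

### 4.1 Any Number of Firms

We first bound how far competition can push training. The proof is in Appendix C.

**Theorem 2.** *There is a constant $K_0$ such that the following hold for every $N$ and every equilibrium.*

1. *No firm trains a model of quality above $q^*$. If training choices are pure and some firm enters, the best model has quality exactly $q^*$.*
2. *For $1\le q\le q^*$, we have $\Lambda([q,\infty))\le K_0\,(1+\ln(q^*/q))$.*

In particular, the expected number of firms within a fixed factor of the monopolist's training compute is bounded, however many firms could enter and however cheap compute becomes.

### 4.2 Free Entry

We say there is *free entry* if $N\ge2K_0(1+\ln q^*)$. By Theorem 2, at most $N/2$ firms then enter in expectation, so some firm stays out with probability at least $1/2$.

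Call an equilibrium *regular* if each firm either makes a pure training choice or stays out with probability at least $1/2$. This includes every equilibrium with pure training choices. Under free entry it also includes every symmetric equilibrium, so regular equilibria exist. The following theorem is proved in Appendix D.

**Theorem 3.** *There is a constant $B>1$ with the following property. Suppose there is free entry and $B^2\le q\le q^*$, and put $y=f(q)$. In every equilibrium:*

1. *Expected industry revenue and expected industry training expenditure are both $\Theta(C^*)$. Models of quality at most $q$ together earn $O((q/q^*)^\kappa C^*)$ in expectation.*
2. *$\mathbb E\,p(y)=O\big(c'(y)\,(1+\ln(q^*/q))\big)$.*

*In every regular equilibrium, moreover:*

3. *$\Lambda([q/B,q])=\Theta(1)$.*
4. *$\mathbb E\,p(y)=\Omega(c'(y))$.*

Part 3 says that models are spread evenly on a logarithmic scale of compute. With Theorem 2, it shows that the expected number of firms is $\Theta(\log A)$. Parts 2 and 4 say that a consumer pays about $c'(y)$, the training cost of extending a model to serve one more consumer at that level. This holds even though training costs are sunk when prices are set.

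The value the industry creates is the mass of consumers it serves. Appendix D shows that its expectation lies between $x^*-C^*$ and $x^*$. Combining this with part 1 and equation (1) gives the following.

**Corollary 1.** *As $A\to\infty$, in every free-entry equilibrium,*
$$\frac{\text{expected industry revenue}}{\text{expected value created}}=\begin{cases}\Theta(1)&\gamma<0,\\ \Theta(1/\log A)&\gamma=0,\\ \Theta\big(A^{-\gamma/(\kappa+\gamma)}\big)&\gamma>0.\end{cases}$$

For a monopolist, this ratio is $1$ for every $\gamma$.

## 5 Competition in the Data-Bound Regime

Suppose each firm can train on at most $D$ tokens. Under Leontief scaling, reach is then at most $x_D=f(bD^\beta)$. Let $C_D=c(x_D)$ be the cost of a model that uses all the data, and assume $C_D\le x_D$.

**Theorem 4.** *If $N>3+2\log_2(Ax_D)$, then in every equilibrium expected industry revenue is at most*
$$216\,C_D\left(1+\ln\frac{x_D}{C_D}\right).$$

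*Proof.* Suppose every firm enters with probability one. By continuity, the lowest reach in the support of any firm is a best response for that firm. By Lemma 1 and Lemma 2(c), it earns at most $2^{1-(N-1)/2}x_D<1/A$. This is less than the cost of any model, a contradiction.

So some firm stays out with positive probability and has zero expected profit. Apply Lemma 3 to this firm with $\ell=x_D-y$. Together with Lemma 2(a), it gives $\mathbb EL_X(y)\le54C_D/(x_D-y)$. We also have $L_X\le1$. Integrating the smaller of these two bounds in (3) proves the theorem. ∎

With data and training methods fixed, industry revenue is thus $O(\log E/E)$ as hardware improves. A monopolist in the same position would keep earning $x_D$.

## 6 Empirics: Implied Trends

We do not fit the model to data, but Theorem 3 has testable consequences. We use the figures quoted by Hao and Merrill: hardware efficiency grows by a factor of $1.37$ per year, algorithmic efficiency grows by a factor of $3$, and $\alpha\approx\beta\approx0.3$. We read algorithmic efficiency as the reduction in compute needed for a fixed quality, whereas they identify it with $ab$. On our reading, $A$ grows by a factor of about $4.1$ per year.

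**Prices over time.** The marginal cost $c'(y)$ of a fixed capability is proportional to $1/A$. Its expected price should therefore fall about fourfold per year in the long run. Under monopoly it would not fall at all. This decline is due to entry, and is separate from any fall in serving costs.

**Prices across capabilities.** At a given date, the expected price of a capability scales as its training cost to the power $1+\gamma/\kappa$, up to the logarithmic factor. The exponent is $0.85$ for $\gamma=-1$, $1$ for $\gamma=0$, and $1.15$ for $\gamma=1$. Within the model, one can thus tell which case of Corollary 1 applies by comparing this exponent with $1$.

## 7 Discussion: Will LLMs Be Commoditized?

### 7.1 Comparison with Existing Narratives

One common view is that training costs will leave the market to a few firms. Another is that models will become interchangeable and cheap. Both can hold at once. By Theorems 2 and 3, all but a fraction $\delta$ of expected revenue goes to an expected $O(1+\log(1/\delta))$ firms, for every $\gamma$. When $\gamma\ge0$, those firms nevertheless keep a vanishing share of the value they create. High concentration is therefore not by itself evidence that the industry captures much of that value.

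### 7.2 Key Assumptions of Our Model

The main simplification is that serving costs do not depend on model size. In Hao and Merrill's model they are proportional to $n/E$. For fixed $a$ and $b$, their ratio to $c'(y)$ is of order $q^{-1/\beta-\gamma}$, which is small for large models when $\gamma>-1/\beta$. This is a consistency check, and we have not proved that our theorems survive unequal serving costs.

Unit demand matters less. A common downward-sloping demand curve gives the same pricing game, with revenue per consumer in place of price (see Albrecht and Whitmeyer, 2026). We also assume one model per firm, a single generation of models, and no brand loyalty.

### 7.3 Future Work

We have not shown that equilibria with pure training choices always exist, or that parts 3 and 4 of Theorem 3 hold without regularity. The two price bounds differ by a logarithmic factor, and our constants are too large to predict an exact number of firms.

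## References

Albrecht, B. C., and M. Whitmeyer (2026). Pass-through with price dispersion. arXiv:2601.17964.

Armstrong, M., and J. Vickers (2022). Patterns of competitive interaction. *Econometrica* 90(1), 153–191.

Babaioff, M., B. Lucier, and N. Nisan (2013). Bertrand networks. arXiv:1304.6806.

Becker, J. G., and D. S. Damianov (2006). On the existence of symmetric mixed strategy equilibria. *Economics Letters* 90.

Hajiaghayi, M., and S. Shin (2026). Settling the time and structural complexity of Bertrand networks. arXiv:2611.22216.

Hao, S., and W. Merrill (2026). A theory of training profit-optimal LLMs. arXiv:2605.16430.

Hoffmann, J., et al. (2022). Training compute-optimal large language models. arXiv:2203.15556.

Huang, D., S. Jiang, B. Wu, and X. Xu (2026). When money cannot buy compute: Model design, competition and subsidies in the LLM market. arXiv:2612.28958.

Ireland, N. (1993). The provision of information in a Bertrand oligopoly. *Journal of Industrial Economics* 41.

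Mahmood, R. (2024). Pricing and competition for generative AI. *NeurIPS*.

McAfee, R. P. (1994). Endogenous availability, cartels, and merger in an equilibrium price dispersion. *Journal of Economic Theory* 62.

Narasimhan, C. (1988). Competitive promotional strategies. *Journal of Business* 61.

Qiu, T., M. Jagadeesan, B. Laufer, and H. Heidari (2026). Compute allocation under model-provider competition. arXiv:2612.04374.

Shaked, A., and J. Sutton (1982). Relaxing price competition through product differentiation. *Review of Economic Studies* 49.

Shaked, A., and J. Sutton (1983). Natural oligopolies. *Econometrica* 51.

Sutton, J. (1991). *Sunk Costs and Market Structure*. MIT Press.

Varian, H. (1980). A model of sales. *American Economic Review* 70.

## A Proof of the Pricing Result

All gaps are positive until Section A.4.

### A.1 Admissible Paths

For $G\in[0,1]^J$, put
$$S(G)=\sum_{k=1}^Jm_k\,G_1\cdots G_k.$$
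Suppose $G_j$ is the probability that firm $j$ charges more than $p$, and no rival of firm $i$ has an atom at $p$. Then firm $i$ has expected sales $\partial_iS(G)$ at price $p$.

An *admissible path* consists of numbers $\pi_i>0$ and a continuous map $(G,u):[0,1]\to[0,1]^J\times[0,\infty)$ such that, for each $i$:

* $G_i$ is nonincreasing from $1$ to $0$;
* $u\,\partial_iS(G)\le\pi_i$ at all times;
* $G_i$ is constant near any time at which this inequality is strict.

We do not require $u$ to be monotone. This freedom is what makes the following induction work.

**Lemma 4.** *There are numbers $w_i>0$ and continuous functions $\Gamma:[0,x_1]\to[0,1]^J$ and $P:[0,x_1]\to(0,\infty)$, with $S(\Gamma(s))=s$, $P(x_1)=1$ and $P(0)=w_1/m_1$, such that:*

* *(a) $(\Gamma,P)$, run from $s=x_1$ down to $0$, is admissible with $\pi=w$. Also, $P(s)=\min_iw_i/\partial_iS(\Gamma(s))$.*
* *(b) On some interval $[0,s_0]$ with $s_0>0$, $P$ is constant and $\Gamma_i=0$ for $i\ge2$. On $[s_0,x_1]$, $P$ is strictly decreasing.*
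* *(c) Every admissible path has $\pi$ proportional to $w$, and satisfies $G=\Gamma(S(G))$ at all times.*

*Proof.* For $J=1$, take $w_1=m_1$, $\Gamma(s)=s/m_1$ and $P=1$.

For $J>1$, let $\tilde S,\tilde\Gamma,\tilde P$ and $w_2,\dots,w_J$ be the objects for the market of firms $2,\dots,J$. Then
$$S=G_1(m_1+\tilde S),\qquad\partial_1S=m_1+\tilde S,\qquad\partial_iS=G_1\,\partial_i\tilde S\quad(i\ge2).\tag{4}$$
For $s\in[0,x_2]$, define
$$R(s)=(m_1+s)\tilde P(s),\qquad\bar R(s)=\max_{[0,s]}R,\qquad w_1=\bar R(x_2).$$

*Construction.* The new path has two legs.

* On the *first leg*, $s$ falls from $x_2$ to $0$. We set $(G_2,\dots,G_J)=\tilde\Gamma(s)$, $G_1=\bar R(s)/w_1$ and $u=\tilde P(s)/G_1$.
* On the *second leg*, $s=0$ and $G_2=\dots=G_J=0$. We set $u=w_1/m_1$ and let $G_1$ fall from $R(0)/w_1$ to $0$.

We regard the path for $J=1$ as having only a second leg.

The legs join continuously, and $S$ falls strictly from $x_1$ to $0$ along them. Parametrizing $(G,u)$ by $S$ defines $(\Gamma,P)$. Property (b) holds because $\tilde P/\bar R$ is strictly decreasing: on the initial interval where $\tilde P$ is constant, $\bar R=R$ is strictly increasing.

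For (a), first consider firms $i\ge2$. On the first leg $uG_1=\tilde P(s)$, so they inherit their conditions through (4), and at least one of their inequalities is tight. On the second leg $uG_1\le\tilde P(0)$, and their coordinates do not move.

For firm 1, the first leg has $u\,\partial_1S=w_1R(s)/\bar R(s)\le w_1$, and $\bar R$ is locally constant wherever $R<\bar R$. On the second leg its inequality is tight. This proves (a).

*Uniqueness.* Take any admissible path. By (4), $(G_2,\dots,G_J)$ together with $uG_1$ is admissible for the smaller market. After rescaling $u$ and $\pi$, the induction hypothesis gives $\pi_i=w_i$ for $i\ge2$ and $(G_2,\dots,G_J)=\tilde\Gamma(s)$, where $s=\tilde S$. Write $g=G_1$. The inequalities now read
$$ug\le\tilde P(s),\qquad u(m_1+s)\le\pi_1.$$
They have two consequences.

* If $\pi_1g>R(s)$, the second inequality is strict, so $g$ is locally constant.
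* If $\pi_1g<R(s)$, the first inequality is strict, so $s$ is locally constant.

Suppose $\pi_1g>\bar R(s)$ at some time. At the last time that $g$ has this positive value, we still have $\pi_1g>R(s)$. Then $g$ is locally constant there, a contradiction. So $\pi_1g\le\bar R(s)$ always.

Suppose $\pi_1g<R(s)$ at some time with $s>0$. The same inequality holds at the last time that $s$ has this value, which is again a contradiction. So $\pi_1g\ge R(s)$ whenever $s>0$. The path later visits every smaller value of $s$, and $g$ cannot rise. Hence $\pi_1g\ge\bar R(s)$ whenever $s>0$.

Thus $\pi_1g=\bar R(s)$ for $s>0$, and $\pi_1g\le R(0)$ for $s=0$. At the start of the path, this gives $\pi_1=w_1$. So $G$ always lies on one of the two legs, which proves (c). ∎

### A.2 Existence and Uniqueness

Define price distributions by letting firm $i$ charge more than $P(s)/P(0)$ with probability $\Gamma_i(s)$, for $s>s_0$, and placing all remaining mass at $1$. By Lemma 4(b), the only atom is that of firm 1 at price $1$. Put $\pi_i=w_i/P(0)=m_1w_i/w_1$.

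By Lemma 4(a), prices in $[1/P(0),1)$ earn firm $i$ at most $\pi_i$, with equality on its support. Lower prices earn less. Price $1$ earns firm 1 exactly $m_1=\pi_1$, and earns any other firm at most the limit of its revenue from below. So this is an equilibrium, and its lowest price is $1/P(0)=m_1/w_1$.

Now take any equilibrium. All revenues are positive, by induction on $i$: if firms $1,\dots,i-1$ have positive revenue, their prices are bounded away from zero, and firm $i$ can undercut them and serve its gap.

No two firms $i<j$ share an atom $p$. If they did, firm $j$ would have positive revenue at $p$. With positive probability, all better firms would then charge at least $p$ and firm $i$ would charge exactly $p$. Firm $j$ would gain by a small price cut.

Consider the graph of $p\mapsto(\Pr[p_i>p])_i$ over $[0,1]$, and fill in its jumps with line segments. Only one coordinate moves on each segment. With $u=p$, the result is an admissible path, for two reasons.

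* We have $p\,\partial_iS(G)\le\pi_i$, since firm $i$ could price just below $p$.
* Almost every price used by firm $i$ earns $\pi_i$ and is not a rival's atom. So $G_i$ cannot move on an interval where the inequality is strict.

By Lemma 4, $\pi=\lambda w$ for some $\lambda>0$, and $G=\Gamma(S)$. Moreover $p\le\lambda P(S)$, and $S$ is locally constant when this inequality is strict. Every $s\in[0,x_1]$ is attained at some time at which $S$ is not locally constant. The graph therefore contains the whole curve $(\lambda P(s),\Gamma(s))$. In particular, $\lambda P(0)\le1$. The end of the path, where $p=1$, gives the reverse inequality. So the equilibrium is the one constructed above.

### A.3 The Recursion for Revenues

Let $P_k$ be the function from Lemma 4 for the market of firms $k,\dots,J$. Put $\bar p_k=P_k(0)=w_k/m_k$ and $\bar p_{J+1}=1$. The *level-$k$ curve* consists of the points $(P_k(s),sP_k(s))$. By construction, its two legs consist of the points
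$$\left(\frac{w_kP_{k+1}(s)}{\bar R_k(s)},\,R_k(s)\right)\qquad\text{and}\qquad(\bar p_k,t),\quad0\le t\le m_k\bar p_{k+1},\tag{5}$$
where $R_k(s)=(m_k+s)P_{k+1}(s)$ and $\bar R_k$ is its running maximum.

Let $\mathcal F_k$ be the set of points of $(0,\infty)\times[0,\infty)$ that are dominated coordinatewise by a point of this curve. Put $\mathcal F_{J+1}=\mathcal O=(0,1]\times\{0\}$.

For a bounded set $\mathcal F$ in this quadrant and $m>0$, let $\mathcal T_m\mathcal F$ be the set of points dominated by
$$\left(\frac{wp}{mp+r},\,mp+r\right)\ \text{ for some }(p,r)\in\mathcal F,\qquad\text{where }w=\sup_{\mathcal F}(mp+r).$$
The operator $\mathcal T_m$ preserves inclusion and commutes with positive scaling. Also, $\mathcal T_m\mathcal O=(0,1]\times[0,m]$.

Define $\phi_k$ and $\mathcal V_k$ as in Theorem 1, using the weights $w_k$ from Lemma 4. The next lemma completes the proof of Theorem 1.

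**Lemma 5.** *We have $\mathcal F_k=\mathcal T_{m_k}\mathcal F_{k+1}$ and $\mathcal V_k\subseteq\mathcal F_k$. The maximum of $m_kp+r$ over $\mathcal F_{k+1}$ equals $w_k$ and is attained in $\mathcal V_{k+1}$.*

*Proof.* The case $k=J$ is immediate, so let $k<J$. The maximum equals $\max R_k=w_k$. Since $\bar R_k\ge R_k$, (5) gives $\mathcal F_k\subseteq\mathcal T_{m_k}\mathcal F_{k+1}$.

Conversely, let $(p,r)$ be dominated by the level-$(k+1)$ point at $s$. Let $s'\le s$ be the least argument with $R_k(s')\ge m_kp+r$. If $s'>0$, then $\bar R_k(s')=R_k(s')=m_kp+r$ and $P_{k+1}(s')\ge p$, so the first-leg point at $s'$ dominates $\phi_k(p,r)$. If $s'=0$, the point $(\bar p_k,R_k(0))$ dominates it. This proves the set identity, and $\mathcal V_k\subseteq\mathcal F_k$ follows by induction.

It remains to locate a maximizer. Call a point of a curve a *record* if its second coordinate is strictly larger than at all smaller $s$. Each $P_i$ is nonincreasing. Hence, if $R_i(s)$ is strictly larger than all earlier values of $R_i$, the level-$(i+1)$ point at $s$ is a record. In particular, the least maximizer of $R_k$ gives a record at level $k+1$.

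By (5), a record at level $i$ either lies on the second leg or is the image under $\phi_i$ of a record at level $i+1$. So the maximizer has the form
$$\phi_{k+1}\circ\dots\circ\phi_{j-1}(\bar p_j,t_0),\qquad j>k,\quad0\le t_0\le m_j\bar p_{j+1},$$
and all intermediate points are records. Both endpoints of the second leg belong to $\mathcal V_j$, since the upper one is $\phi_j(\bar p_{j+1},0)$. It suffices to rule out an interior $t_0$.

Let $t$ vary near an interior $t_0$, and let $(p_i,r_i)\in\mathcal F_i$ be the image of $(\bar p_j,t)$ at level $i$. Put
$$s_i=\frac{r_i}{p_i},\qquad\sigma_i=\frac{s_i}{m_{i-1}+s_i},\qquad e_i=-\frac{d\ln p_i}{d\ln s_i}.$$
Dots denote derivatives in $t$. We claim that $\dot s_i>0$, $e_i\ge0$ and $\dot e_i\le0$ at $t_0$, for $i=j,\dots,k+1$. This holds for $i=j$, where $e_j$ is identically zero. For the inductive step, the definition of $\phi_{i-1}$ gives
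$$d\ln p_{i-1}=-\sigma_i\,d\ln s_i,\qquad d\ln r_{i-1}=(\sigma_i-e_i)\,d\ln s_i.$$
If $e_i>\sigma_i$ at $t_0$, lowering $t$ would raise both coordinates of a record while staying in $\mathcal F_{i-1}$. This is impossible, since a curve point with a higher first coordinate has smaller $s$. Thus $e_i\le\sigma_i$ at $t_0$, and near $t_0$ we have
$$d\ln s_{i-1}=(2\sigma_i-e_i)\,d\ln s_i,\qquad e_{i-1}=\frac1{2-e_i/\sigma_i}.$$
Since $\dot\sigma_i>0$, the claim follows.

Finally, the derivative of $\ln(m_kp_{k+1}+r_{k+1})$ with respect to $\ln s_{k+1}$ is $\sigma_{k+1}-e_{k+1}$. By the claim, its second derivative is strictly positive at $t_0$. So $t_0$ is not a local maximum, a contradiction. ∎

We record some consequences. The set $\mathcal F_k$ contains a point with second coordinate $w_k$, and
$$\bar p_k\,\mathcal O\ \subseteq\ \mathcal F_k\ \subseteq\ (0,\bar p_k]\times[0,w_k]=\bar p_k\,\mathcal T_{m_k}\mathcal O.\tag{6}$$
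Since $\theta_k=\bar p_k/\bar p_1$, Lemma 5 gives, for $k<J$,
$$\max\{m_k\theta_{k+1},\,\pi_{k+1}\}\le\pi_k\le(m_k+m_{k+1})\,\theta_{k+1}.\tag{7}$$
In particular, $\pi_k$ and $\theta_k$ are nonincreasing in $k$. The point $(\bar p_{k+1},m_{k+1}\bar p_{k+2})\in\mathcal F_{k+1}$ gives, for $k\le J-2$,
$$\pi_k\ge m_k\theta_{k+1}+m_{k+1}\theta_{k+2}.\tag{8}$$

### A.4 Proof of Lemma 1

Firms with reach zero play no role, so suppose $x_k=x_{k+1}>0$. As in Section A.2, the prices of firms $1,\dots,k-1$ are bounded away from zero. Among the firms with reach at least $x_k$, let $p_0$ be the smallest upper endpoint of a price support.

Suppose $p_0>0$. Each tied firm could earn positive revenue at price $p_0/2$. Its support must end at $p_0$, since otherwise its prices above $p_0$ would earn nothing. For its revenue to stay positive as its price approaches $p_0$, every other tied firm must have an atom at $p_0$. So the tied firms share an atom, and one of them gains by undercutting.

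Hence $p_0=0$, and a tied firm charges zero surely. This gives the stated outcome. Such an equilibrium exists: let all of firms $k,\dots,J$ charge zero.

At positive gaps, continuity follows from the finite recursion. Now let the gaps approach a vector whose first zero is in position $k$. Along the sequence, discard any firms at or below a tie. By (7), firms $k,\dots,J$ earn at most $m_k\to0$. If $k>1$ and firm $k$ remains, (6) and (7) give
$$\bar p_k\,\mathcal T_{m_{k-1}}\mathcal O\subseteq\mathcal F_{k-1}\subseteq\bar p_{k-1}\,\mathcal T_{m_{k-1}}\mathcal O,\qquad1\le\frac{\bar p_{k-1}}{\bar p_k}\le1+\frac{m_k}{m_{k-1}}\to1.$$
Apply the remaining operators to these inclusions. The ratios $w_i/w_1$ for $i<k$ then converge to those of the market with gaps $m_1,\dots,m_{k-1}$. ∎

## B Proof of the Price Floor Estimates

We prove Lemma 2. A tie above $y$ makes $L_X(y)$, $p(y)$ and all yields below it zero, and the tie persists when $y$ is lowered or a firm is added. By Lemma 1, we may therefore restrict attention to the market above the highest tie, where all gaps are positive.

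Let the *width* of a set be the supremum of its first coordinate. For $x_{k+1}\le y<x_k$, Theorem 1 and Lemma 5 give
$$1/L_X(y)=\operatorname{width}\big(\mathcal T_{m_1}\cdots\mathcal T_{m_{k-1}}\mathcal T_{x_k-y}\,\mathcal O\big).\tag{9}$$

**Part (a).** Lowering $y$ enlarges the innermost rectangle in (9), or replaces $\mathcal O$ by a rectangle containing it. So $L_X$ is nondecreasing.

Next, $\mathcal T_{m'}\mathcal F$ contains the sheared set $\{(p,m'p+r):(p,r)\in\mathcal F\}$. So applying $\mathcal T_{m'}$ does not reduce width, which covers the addition of a new leader. Applying $\mathcal T_m$ to the sheared set gives exactly $\mathcal T_{m+m'}\mathcal F$. Hence $\mathcal T_m\mathcal T_{m'}\mathcal F\supseteq\mathcal T_{m+m'}\mathcal F$, which covers a new firm that splits a gap.

**Part (b).** Apply $\mathcal T_{m_1}\cdots\mathcal T_{m_{k-1}}$ to (6) and take widths. This gives
$$\bar p_k/L_X(x_k)\le\bar p_1\le\bar p_k/L_X(x_{k+1}),$$
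that is, $L_X(x_{k+1})\le\theta_k\le L_X(x_k)$.

For the factor 4, let hats denote the market with gaps $m_1,\dots,m_k$ only. Rescale the weights and sets of each market so that $w_k=\hat w_k=1$. Then $w_j\ge1$ for $j\le k$, and $\theta_k/L_X(x_{k+1})=\hat w_1/w_1$. Since $(\hat w_1/m_1,0)\in\hat{\mathcal V}_1$, it suffices to show that this point lies in $4\mathcal F_1$.

We use the following consequence of Lemma 5:
$$\text{if }v\in\lambda\mathcal F_{j+1}\text{ and }\hat w_j\le\lambda w_j,\text{ then }\hat\phi_j(v)\text{ and }(\hat w_j/m_j,0)\text{ lie in }\lambda\mathcal F_j.\tag{10}$$
In particular, once $\hat{\mathcal V}_j\subseteq4\mathcal F_j$ holds for some $j$, it holds for all smaller indices, and we are done.

We have $\hat{\mathcal V}_k=\{(\bar p_k,0),(\bar p_k,1)\}$. Let $(p_j,r_j)\in\hat{\mathcal V}_j$ be the successive images of $(\bar p_k,1)$. Consider the statement

> $(I_j)$: the point $(p_j,r_j-1)$, and all points of $\hat{\mathcal V}_j$ other than $(p_j,r_j)$, lie in $2\mathcal F_j$.

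The statement $(I_k)$ holds. Assume $(I_{j+1})$. Then $r_j-1=m_jp_{j+1}+(r_{j+1}-1)$ lies in $(0,2w_j]$, and
$$v=\left(\frac{2w_j\,p_{j+1}}{r_j-1},\ r_j-1\right)\in2\mathcal F_j,\qquad\hat w_j\le\max\{2w_j,r_j\},\qquad p_j=\frac{\hat w_j\,p_{j+1}}{r_j}.$$

* If $r_j\le2$, then $\hat w_j\le2w_j$ and $v$ dominates $(p_j,r_j-1)$. With (10), this gives $(I_j)$.
* If $r_j>2$, then $\hat w_j\le2w_j+1\le4w_j$ and $2v$ dominates $(p_j,r_j)$. With (10), this gives $\hat{\mathcal V}_j\subseteq4\mathcal F_j$.

Either the second case occurs at some index, or $(I_1)$ holds. Both imply $\hat w_1\le4w_1$.

**Part (c).** The first inequality is the upper bound in (7). By (8) and the AM–GM inequality, $\pi_i^2\ge4m_i\pi_{i+1}\theta_{i+2}$. Hence $\pi_i\theta_i\ge4\pi_{i+2}\theta_{i+2}$. Since $\pi_i\theta_i$ is nonincreasing in $i$,
$$\pi_k^2\le\pi_{k-1}^2=m_{k-1}\pi_{k-1}\theta_{k-1}\le4^{-\lfloor(k-1-j)/2\rfloor}\,m_{k-1}m_j\,\theta_j^2.$$
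Both $m_j$ and $m_{k-1}$ are at most $x_j-x_k$, and the second inequality follows.

**Part (d).** Suppose exactly $k$ firms lie above $y$. The tail bound is trivial for $k=0$. If $1\le k<J$, firm $k+1$ could earn at least $p\,m_{k+1}\Pr[p(y)>p]$ by charging $p$. Hence
$$p\Pr[p(y)>p]\le\theta_{k+1}\le L_X(x_{k+1})\le L_X(y).$$
If $k=J$, the same argument for firm $J$ gives the bound $\theta_J=L_X(0)\le L_X(y)$.

Now let $x_i\le y$. As the equilibrium path traverses the second leg of level $i$, the coordinate $G_i$ moves while $G_{i+1},\dots,G_J$ are zero. At some such time firm $i$'s inequality is tight, and it reads $p\,G_1\cdots G_{i-1}=\theta_i$. Consumer $y$ can use only firms among $1,\dots,i-1$. Thus $\mathbb E\,p(y)\ge p\Pr[p(y)\ge p]\ge\theta_i$. ∎

## C Proof of the Result for Any Number of Firms

We prove Theorem 2. Let $X_j$ be the random reach of firm $j$, with $X_j=0$ if it stays out. A *training point* of firm $j$ is a positive point in the support of $X_j$. By continuity, each training point is a best response, so its expected revenue is at least its cost. The training points form a compact set.

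If $H$ is a sum of independent indicators, then
$$\mathbb E\,2^{-H/2}\le e^{-\eta\,\mathbb EH},\qquad\eta=1-2^{-1/2}.\tag{11}$$

**Part 1.** Let $x$ be the largest training point, and let $Y\le x$ be the largest reach among the rivals of a firm that uses it. That firm's revenue at $x$ is $x-Y$. Its revenue at $x^*$ would be at least $x^*-Y$. So $x-c(x)\ge x^*-c(x^*)$, which forces $x=x^*$. Both statements follow.

**Part 2.** Let $x=f(q')$ be the lowest training point with $q'\ge q$, and let firm $j$ use it. If there is none, there is nothing to prove. Let $H$ count the rivals of $j$ with reach at least $x$, so that $\mathbb EH\ge\Lambda([q,\infty))-1$.

Let $j$ deviate to $x'=f(q'/2)$ if $q'>2$. Otherwise let it stay out, and put $x'=0$. It saves at least $(1-2^{-\kappa})c(x)$.

If $H=0$, the firm was the leader, and it loses at most $x-x'$ in revenue. If $H\ge1$, it loses at most its whole revenue. By Lemma 1, Lemma 2(c) and part 1, that revenue is at most $2^{1-H/2}(x^*-x)$. Since the deviation is not profitable,
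$$(1-2^{-\kappa})\,c(x)\le2(x^*-x')\,\mathbb E\,2^{-H/2}.$$
We have $c(x)=(q'/q^*)^\kappa C^*$, and
$$x^*-x'\le\int_{q'/2}^{q^*}t^{\kappa-1}\,t^{-\kappa-\gamma}\,dt\le\left(\frac{2q^*}{q'}\right)^{\kappa+\gamma}C^*.$$
By (11), $\eta\,\mathbb EH\le(2\kappa+\gamma)\ln(q^*/q')+O(1)$. ∎

## D Proof of the Free Entry Result

We prove Theorem 3. Under free entry, some firm stays out with positive probability. Any such firm $i$ has zero expected profit, so no reach earns it more than its cost in expectation.

Apply Lemma 3 to firm $i$ on an interval of the form $(f(t),f(2t))$, and use (2) and Lemma 2(a). For every consumer label $z$, we obtain
$$\mathbb EL_X(z)\le\mathbb EL_{X_{-i}}(z)\le K_1c'(z),\qquad K_1=\frac{54\cdot2^\kappa}{\kappa f(2)},\tag{12}$$
where $X_{-i}$ is the configuration without firm $i$.

Since $\gamma>-\kappa$, we can choose constants $T,T_1>1$ such that
$$4K_1\big(\kappa f(T)+1\big)T^{-\kappa}\le\tfrac12,\qquad\nu:=\kappa\int_{1/T_1}^1t^{-1-\gamma}\,dt>1.$$
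Put $B=TT_1$.

**Part 1.** By (3) and (12), firms with reach at most $x$ earn at most $4K_1c(x)$ in expectation. By Theorem 2, expected industry revenue is thus at most $4K_1C^*$. Expected expenditure is at most expected revenue, because firms can stay out.

For the lower bound, let $Y\le x^*$ be the largest reach among the rivals of firm $i$. Entry at $x^*$ is not profitable, so $\mathbb E(x^*-Y)\le C^*$. This also proves the bound on value created used in Corollary 1.

Since $x^*-f(q^*/T_1)=\nu C^*$, Markov's inequality shows that some model has quality above $q^*/T_1$ with probability at least $1-1/\nu$. Expected expenditure is therefore at least $(1-1/\nu)T_1^{-\kappa}C^*$.

**Part 2.** By Lemma 2(d) and (12),
$$\mathbb E\,p(y)\le\int_0^1\min\{1,K_1c'(y)/p\}\,dp=O\big(c'(y)(1+\ln(1/c'(y)))\big).$$
Equation (1) gives the stated form.

**Firms earn their revenue when a rival is close below.** From now on the equilibrium is regular. Let $x=f(q')$ be a training point of firm $j$ with $q'\ge T$, and put $z=f(q'/T)$. Fix the reach of $j$ at $x$, and let its rivals follow their strategies. Write $\pi$ for the revenue of $j$, write $L$ for the price floor, and let $x^-$ be the largest rival reach that is at most $x$ (or $0$ if there is none).

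The bound $\mathbb EL\le K_1c'$ still holds everywhere. If $j$ plays a pure strategy, the configuration is unchanged. Otherwise (12) applies with $i=j$, and $L\le L_{X_{-j}}$.

If $x^-=x$, then $\pi=0$. If $x^-\le z$, then Lemma 2(a) and (b) give
$$\pi\le4(x-x^-)L(x^-)\le4(x-z)L(z)+4\int_0^zL.$$
By (2) and the choice of $T$, the right side has expectation at most
$$4K_1\big((x-z)c'(z)+c(z)\big)\le c(x)/2.$$
Since $\mathbb E\pi\ge c(x)$, we conclude that
$$\mathbb E\big[\pi\,\mathbf 1\{z<x^-<x\}\big]\ge c(x)/2.\tag{13}$$

**Part 3, lower bound.** By Lemma 2(b),
$$\pi\,\mathbf 1\{z<x^-<x\}\le(x-z)\,L(x)\sum_{l\ne j}\mathbf 1\{z<X_l<x\}.$$
Consider a rival $l$ with $\Pr[z<X_l<x]>0$. Regularity gives $\Pr[X_l\le x]\ge1/2$. On the event $X_l\le x$, the value of $L(x)$ does not depend on $X_l$. By independence,
$$\mathbb E\big[L(x)\,\mathbf 1\{z<X_l<x\}\big]=\Pr[z<X_l<x]\;\mathbb E[L(x)\mid X_l\le x]\le2K_1c'(x)\Pr[z<X_l<x].$$
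Summing over $l$ and using (13) and (2) gives
$$\Lambda\big((q'/T,\,q')\big)\ge\varepsilon:=\frac1{4K_1\kappa f(T)\,T^\gamma}.\tag{14}$$

Now take $q'$ to be the lowest quality of a training point that is at least $q/T_1$. It exists by the proof of part 1, and $q'\ge T$. No model is trained with quality in $[q/T_1,q')$. So all the mass in (14) lies in $(q/B,q/T_1)$, and $\Lambda([q/B,q])\ge\varepsilon$.

**Part 3, upper bound.** Put $y_0=f(q/(BT))$, and recall that $y=f(q)$. Take $x$ to be the lowest training point with quality in $[q/B,q]$. Its quality is at least $T$, so (13) applies. Let $H$ count the rivals with reach in $[x,y]$, so that $\mathbb EH\ge\Lambda([q/B,q])-1$.

On the event in (13),
$$\pi\le2^{1-H/2}(y-y_0)\,L(y).$$
For $H=0$, this follows from Lemma 2(a) and (b). For $H\ge1$, either $\pi=0$, or we apply Lemma 2(c) starting from the highest of these $H$ rivals, whose yield is at most $L(y)$.

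We claim that $\mathbb E[2^{-H/2}L(y)]\le\mathbb E[2^{-H/2}]\;\mathbb EL(y)$. Reweight the joint law of the rivals by $2^{-H/2}$ and normalize. The rivals remain independent, and the law of each one on $(y,\infty)$ is multiplied by a factor of at least $1$. We can thus couple the two laws so that every rival originally above $y$ keeps its reach. By Lemma 2(a), $L(y)$ does not increase under this coupling, which proves the claim.

Combining the claim with (11), (13) and $\mathbb EL\le K_1c'$ gives
$$c(x)/2\le2K_1(y-y_0)\,c'(y)\,e^{-\eta\,\mathbb EH}.$$
By (2), $(y-y_0)c'(y)=O(c(x))$. Hence $\mathbb EH=O(1)$.

**Part 4.** In a realized configuration $X$, consider the firms with quality in $[q/B,q]$ whose next rival below has reach above $y_0$. Their gaps are disjoint subintervals of $(y_0,y]$. By Lemma 2(d), each has yield at most $\mathbb E[p(y)\mid X]$. Their total revenue is therefore at most $(y-y_0)\,\mathbb E[p(y)\mid X]$.

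Apply (13) conditionally on each firm's own reach. By the lower bound in part 3, the expected total revenue of these firms is at least $\varepsilon\,c(f(q/B))/2$. Using (2) once more,
$$\mathbb E\,p(y)\ge\frac{\varepsilon\,c(f(q/B))}{2(y-y_0)}=\Omega(c'(y)).\qquad∎$$
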